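# Mathematical Programs with Complementarity Constraints and a Non-Lipschitz Objective: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorems of Guo and Chen for their approximation method for mathematical programs with complementarity constraints (MPCC) and a non-Lipschitz objective. An accumulation point satisfying the MPCC linear independence qualification is C-stationary. It is M-stationary if, in addition, the smooth data are twice continuously differentiable and an approximate second-order condition holds along the iteration with bounded tolerances. It is S-stationary if upper level strict complementarity holds as well. The proof moves one complementary pair along the curve $(e^ta,e^{-t}b)$, which stays in the relaxed feasible region. The first derivative gives the sign condition of C-stationarity, and the second gives that of M-stationarity. No multiplier of the relaxed problems has to be estimated, and the only result used beyond elementary calculus and linear algebra is the inverse function theorem.

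**Keywords:** Mathematical program with complementarity constraints, non-Lipschitz continuity, Scholtes relaxation, stationarity, local coordinates

**MSC2010 Classification:** 49M20, 90C26, 90C33

## 1 Introduction

A standard way to look for sparse solutions of a complementarity system is to minimize $\|x\|_p^p:=\sum_i|x_i|^p$, with $0<p<1$, over its solution set [3]. Guo and Chen [4] studied the more general problem

$$
\begin{aligned}
\min\quad & F(x):=f(x)+\|Dx\|_p^p\\
\text{s.t.}\quad & G(x)\ge 0,\ H(x)\ge 0,\ G(x)^TH(x)=0,
\end{aligned}\tag{1.1}
$$

with a matrix $D\in\mathbb R^{r\times n}$ and $C^1$ functions $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to\mathbb R^m$. Their method replaces the objective by a locally Lipschitz one and the last constraint by $G(x)^TH(x)\le\sigma$. Their main result [4, Theorems 4.1–4.3] gives conditions under which its accumulation points are Clarke (C-), Mordukhovich (M-) and strongly (S-) stationary.

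Results of this kind go back to Scholtes [11], who treated smooth objectives and the relaxation $G_i(x)H_i(x)\le\sigma$. In that setting, Hoheisel, Kanzow and Schwartz [5] obtained C-stationarity under a weaker constraint qualification, and Lämmel and Shikhman [7] analyzed the topological type of the limit. These arguments follow the Lagrange multipliers of the relaxed problems, which may be unbounded.

The proof in [4] does the same. It first produces multipliers from a lemma of Scholtes and a formula for normal cones. It then shows that certain combinations of them converge, treating bounded and unbounded multipliers separately. The later work [9, Theorem 3] reuses this argument. For M-stationarity, [4] argues by contradiction, constructs a direction from a linear system with seven blocks, and estimates the Hessian of the Lagrangian term by term.

This paper proves the three theorems of [4] at full strength without those steps. The proof rests on the following observations.

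- Under the linear independence qualification of [4], the functions $G_i,H_i$ at biactive indices and the *products* $G_iH_i$ at the other indices belong to one local coordinate system. The MPCC multipliers are read off from the coefficients of a convergent vector in a convergent basis, so no boundedness argument is needed.

- Replacing $(G_i,H_i)$ by $(e^tG_i,e^{-t}H_i)$ preserves the relaxed constraints. One differentiation yields the sign condition of C-stationarity directly from the definition of a normal vector. We need neither a constraint qualification nor multipliers for the relaxed problems (Theorem 4.1).

- The second-order hypothesis is stated with multipliers, but the constraint part of the Lagrangian vanishes identically on the same curve. A second differentiation therefore yields M-stationarity without expanding its Hessian (Theorem 4.2).

Several ingredients are known. Active constraint functions serve as local coordinates for MPCC in Bouza and Still [2] and in Jongen, Rückmann and Shikhman [6]. Testing the second-order condition on a tangent to the hyperbola $G_iH_i=\mathrm{const}$ comes from [11] and is used in [4], whose linear system also contains rescaled gradients of the products $G_iH_i$. The exponential parametrization of this hyperbola has been used in designing algorithms; see [1] and the references therein. Our contribution is to use the whole curve, in these coordinates, in place of the analysis of multipliers.

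Section 2 recalls the stationarity conditions. Section 3 introduces the approximation problems and proves one lemma on their normal vectors. Section 4 proves the convergence theorems.

### 1.1 Notation and terminology

We follow the notation of [4]. The vector $D_i$ is the transposed $i$th row of $D$, and $\nabla G(x)$ is the matrix with columns $\nabla G_i(x)$. We put $\operatorname{sign}t=t/|t|$ for $t\ne0$ and $\operatorname{sign}0=[-1,1]$.

Let $\mathcal F$ be the feasible region of (1.1). For a given $x^*\in\mathcal F$, set

$$
\begin{aligned}
&\mathcal I_0^*:=\{i:D_i^Tx^*=0\}, &&\mathcal I_{\ne}^*:=\{i:D_i^Tx^*\ne0\},\\
&\mathcal I_{0+}^*:=\{i:G_i(x^*)=0<H_i(x^*)\}, &&\mathcal I_{+0}^*:=\{i:G_i(x^*)>0=H_i(x^*)\},\\
&\mathcal I_{00}^*:=\{i:G_i(x^*)=H_i(x^*)=0\}, &&V:=\operatorname{span}\{D_i:i\in\mathcal I_0^*\}.
\end{aligned}
$$

The indices in $\mathcal I_{00}^*$ are called biactive.

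For a closed set $\Omega$ and $x\in\Omega$, the regular normal cone $\hat{\mathcal N}_\Omega(x)$ consists of all $v$ with $v^T(x'-x)\le o(\|x'-x\|)$ for $x'\in\Omega$. The limiting normal cone $\mathcal N_\Omega(x)$ consists of all limits of vectors $v^k\in\hat{\mathcal N}_\Omega(x^k)$ with $x^k\in\Omega$ and $x^k\to x$.

## 2 Stationarity conditions

Fix $x^*\in\mathcal F$. If we omit from $F$ the terms indexed by $\mathcal I_0^*$, the remaining function has at $x^*$ the gradient

$$
q:=\nabla f(x^*)+p\sum_{i\in\mathcal I_{\ne}^*}|D_i^Tx^*|^{p-1}\operatorname{sign}(D_i^Tx^*)D_i.
$$

The following definitions are those of [4], with the free multipliers of $D_i$, $i\in\mathcal I_0^*$, absorbed into $V$.

**Definition 2.1** *MPCC linear independence (MPCC-LI) qualification holds at $x^*$ if the vectors*

$$
\nabla G_i(x^*)\ \ (i\in\mathcal I_{0+}^*\cup\mathcal I_{00}^*),\qquad
\nabla H_i(x^*)\ \ (i\in\mathcal I_{+0}^*\cup\mathcal I_{00}^*),\qquad
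D_i\ \ (i\in\mathcal I_0^*)
$$

*are linearly independent.*

**Definition 2.2** *Suppose that $\mu,\nu\in\mathbb R^m$ satisfy*

$$
q-\nabla G(x^*)\mu-\nabla H(x^*)\nu\in V,\qquad
\mu_i=0\ \ (i\in\mathcal I_{+0}^*),\qquad \nu_i=0\ \ (i\in\mathcal I_{0+}^*).\tag{2.1}
$$

*The point $x^*$ is called*

*(i) C-stationary if $\mu_i\nu_i\ge0$ for all $i\in\mathcal I_{00}^*$;*

*(ii) M-stationary if, for each $i\in\mathcal I_{00}^*$, either $\mu_i\nu_i=0$ or $\mu_i,\nu_i>0$;*

*(iii) S-stationary if $\mu_i,\nu_i\ge0$ for all $i\in\mathcal I_{00}^*$.*

*Upper level strict complementarity (ULSC) holds at $x^*$ if some solution of (2.1) has $\mu_i\nu_i\ne0$ for all $i\in\mathcal I_{00}^*$.*

Note that the condition in (ii) is equivalent to

$$
\mu_i\nu_i\ge0\quad\text{and}\quad\max\{\mu_i,\nu_i\}\ge0.\tag{2.2}
$$

## 3 Approximation problems

For $\sigma\ge0$, put $\psi_\sigma(x):=G(x)^TH(x)-\sigma$ and

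$$
\mathcal F_\sigma:=\{x:G(x)\ge0,\ H(x)\ge0,\ \psi_\sigma(x)\le0\}.
$$

Given $\sigma>0$ and a positive vector $\epsilon\in\mathbb R^r$, the approximation problem of [4] is

$$
(P_{\epsilon,\sigma})\qquad \min\ f(x)+\sum_{i=1}^r(|D_i^Tx|+\epsilon_i)^p\quad\text{s.t.}\quad x\in\mathcal F_\sigma.
$$

Let MPCC-LI qualification hold at $x^*\in\mathcal F$. Since

$$
\nabla(G_iH_i)(x^*)=
\begin{cases}
H_i(x^*)\nabla G_i(x^*) & \text{if } i\in\mathcal I_{0+}^*,\\
G_i(x^*)\nabla H_i(x^*) & \text{if } i\in\mathcal I_{+0}^*,
\end{cases}\tag{3.1}
$$

the functions

$$
G_i,\ H_i\ \ (i\in\mathcal I_{00}^*),\qquad G_iH_i\ \ (i\notin\mathcal I_{00}^*),\qquad D_i^Tx\ \ (i\in\mathcal I_0^*)
$$

have linearly independent gradients at $x^*$. Append linear functions $w_1,\dots,w_s$ to obtain a map $\theta=(\theta_1,\dots,\theta_n)$ with $\nabla\theta(x^*)$ invertible. By the inverse function theorem, $\theta$ maps an open neighborhood $U$ of $x^*$ bijectively onto an open set. Its inverse is $C^1$, and is $C^2$ when $G$ and $H$ are. We may therefore define a curve through any point of $U$, for small $|t|$, by prescribing its coordinates $\theta_l$.

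Shrink $U$ so that $H_i>0$ on $U$ for $i\in\mathcal I_{0+}^*$ and $G_i>0$ on $U$ for $i\in\mathcal I_{+0}^*$. Then, for $i\notin\mathcal I_{00}^*$, *the coordinate $G_iH_i$ determines on $U$ whether each of $G_i$ and $H_i$ is positive, zero or negative.*

**Lemma 3.1** *Let MPCC-LI qualification hold at $x^*$, and let $\theta$ and $U$ be as above. Suppose that $x\in\mathcal F_\sigma\cap U$ and $-y\in\hat{\mathcal N}_{\mathcal F_\sigma}(x)+V$. In the expansion $y=\sum_l\xi_l\nabla\theta_l(x)$, every $\nabla w_j$ has coefficient zero. For $i\in\mathcal I_{00}^*$, the coefficients $\mu_i,\nu_i$ of $\nabla G_i(x),\nabla H_i(x)$ satisfy $\mu_i\nu_i\ge0$, and both are nonnegative if $G_i(x)=H_i(x)=0$.*

**Proof.** For $i\in\mathcal I_{00}^*$, write $(a,b):=(G_i(x),H_i(x))$. Consider the following curves $c$ with $c(0)=x$, where all coordinates not displayed are held fixed:

$$
\begin{aligned}
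&\text{(A)}\quad w_j=w_j(x)\pm t;\\
&\text{(B)}\quad (G_i,H_i)=(e^{\pm t}a,\ e^{\mp t}b);\\
&\text{(C)}\quad (G_i,H_i)=(t,0)\ \text{ or }\ (0,t),\quad\text{provided that }a=b=0.
\end{aligned}
$$

For small $t\ge0$, each curve keeps $G$ and $H$ nonnegative and leaves all $m$ products $G_1H_1,\dots,G_mH_m$ unchanged. Hence it stays in $\mathcal F_\sigma$. Moreover, $c'(0)\perp V$. The definition of a regular normal and the chain rule give

$$
0\le y^Tc'(0)=\xi^T(\theta\circ c)'(0).
$$

By (A), the coefficient of $\nabla w_j$ vanishes. If $a=b=0$, then (C) gives $\mu_i,\nu_i\ge0$. Otherwise, (B) gives $a\mu_i=b\nu_i$ with $a,b\ge0$ not both zero, and so $\mu_i\nu_i\ge0$. ■

## 4 Convergence of the approximation method

We state the method of [4] without its rule for choosing initial points, which plays no role in the analysis.

**Algorithm 4.1** *Take $\sigma_k\downarrow0$, $\epsilon^k\downarrow0$, error vectors $\zeta^k\to0$ and nonnegative tolerances $\delta_k\to0$. At step $k$, compute a point $\tilde x^k$ within distance $\delta_k$ of some $x^k\in\mathcal F_{\sigma_k}$ satisfying*

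$$
\zeta^k\in\nabla f(x^k)+p\sum_{i=1}^r(|D_i^Tx^k|+\epsilon_i^k)^{p-1}\operatorname{sign}(D_i^Tx^k)D_i+v^k\tag{4.1}
$$

*for some $v^k\in\mathcal N_{\mathcal F_{\sigma_k}}(x^k)$.*

Let $x^*$ be an accumulation point of $\{\tilde x^k\}$. We pass to a subsequence with $\tilde x^k\to x^*$ and consider only large $k$. Then $x^k\to x^*$, and $x^*\in\mathcal F$ by continuity. The terms of (4.1) indexed by $\mathcal I_0^*$ lie in $V$. Therefore

$$
q^k+v^k\in V\quad\text{and}\quad q^k\to q,\tag{4.2}
$$

where

$$
q^k:=\nabla f(x^k)+p\sum_{i\in\mathcal I_{\ne}^*}(|D_i^Tx^k|+\epsilon_i^k)^{p-1}\operatorname{sign}(D_i^Tx^k)D_i-\zeta^k.
$$

**Theorem 4.1** *If MPCC-LI qualification holds at an accumulation point $x^*$ of the iterates $\tilde x^k$ of Algorithm 4.1, then $x^*$ is C-stationary for problem (1.1).*

**Proof.** By the definition of the limiting normal cone, there are $\hat x^k\in\mathcal F_{\sigma_k}$ and $\hat v^k\in\hat{\mathcal N}_{\mathcal F_{\sigma_k}}(\hat x^k)$ within distance $1/k$ of $x^k$ and $v^k$, respectively. By (4.2), Lemma 3.1 applies at $\hat x^k$ to $y^k:=q^k+v^k-\hat v^k$, and

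$$
\nabla\theta(\hat x^k)^{-1}y^k\ \to\ \xi^*:=\nabla\theta(x^*)^{-1}q.
$$

Thus, in the expansion $q=\sum_l\xi_l^*\nabla\theta_l(x^*)$, every $\nabla w_j$ has coefficient zero, and the coefficients $\mu_i^*,\nu_i^*$ of $\nabla G_i(x^*),\nabla H_i(x^*)$ satisfy $\mu_i^*\nu_i^*\ge0$ for $i\in\mathcal I_{00}^*$. By (3.1), this expansion has the form (2.1). ■

Now let $f,G,H$ be $C^2$. For $\alpha^k,\beta^k\in\mathbb R^m_+$ and $\gamma^k\ge0$ with

$$
G(x^k)^T\alpha^k=H(x^k)^T\beta^k=\gamma^k\psi_{\sigma_k}(x^k)=0,\tag{4.3}
$$

the constraint part of the Lagrangian of $(P_{\epsilon^k,\sigma_k})$ is

$$
\ell_k(x):=-G(x)^T\alpha^k-H(x)^T\beta^k+\gamma^k\psi_{\sigma_k}(x).
$$

Put

$$
\Phi_k:=\nabla^2f(x^k)+p(p-1)\sum_{i=1}^r(|D_i^Tx^k|+\epsilon_i^k)^{p-2}D_iD_i^T.
$$

Let $C_k$ be the subspace orthogonal to the gradients at $x^k$ of all those functions among $G_i$, $H_i$, $\psi_{\sigma_k}$ and $D_i^Tx$ that vanish at $x^k$. We say that the *approximate weak second-order necessary condition (WSONC)* holds at $x^k$ with tolerance $\tau_k\ge0$ if, for some such $\alpha^k,\beta^k,\gamma^k$, relation (4.1) holds with $v^k=\nabla\ell_k(x^k)$ and

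$$
d^T\big(\Phi_k+\nabla^2\ell_k(x^k)\big)d\ge-\tau_k\|d\|^2\qquad\forall d\in C_k.\tag{4.4}
$$

In [4], the right-hand side is $-\tau_k$ and the subspace is defined without the functions $D_i^Tx$. Applied to unit vectors, that condition implies (4.4), so the next theorem contains [4, Theorem 4.2]. A uniform lower bound on the Hessian was used earlier by Lin and Fukushima [8] for another relaxation.

**Theorem 4.2** *In the setting of Theorem 4.1, let $f,G,H$ be $C^2$. Suppose that approximate WSONC holds at $x^k$ for all large $k$, with tolerances $\tau_k\le\tau$ for a constant $\tau$. Then $x^*$ is M-stationary for problem (1.1).*

**Proof.** Since $\ell_k\le0$ on $\mathcal F_{\sigma_k}$ and $\ell_k(x^k)=0$, the vector $v^k=\nabla\ell_k(x^k)$ is a regular normal to $\mathcal F_{\sigma_k}$ at $x^k$. By (4.2), Lemma 3.1 applies at $x^k$ to $q^k$, and $\xi^k:=\nabla\theta(x^k)^{-1}q^k\to\xi^*$.

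Fix $i\in\mathcal I_{00}^*$. Let $\mu_i^k,\nu_i^k$ be the entries of $\xi^k$ belonging to $G_i,H_i$, and put $(a_k,b_k):=(G_i(x^k),H_i(x^k))\to(0,0)$. By Theorem 4.1 and (2.2), it suffices to show that

$$
\max\{\mu_i^k,\nu_i^k\}\ge-K(a_k+b_k)\tag{4.5}
$$

with $K$ independent of $k$. Lemma 3.1 gives this if $a_k=b_k=0$, so assume $a_k+b_k>0$.

Let $c$ be the curve (B) through $x^k$, on which $(G_i,H_i)=(e^ta_k,e^{-t}b_k)$. Put $d:=c'(0)$ and $h:=c''(0)$. The entries of $\nabla\theta(x^k)^Td$ are $a_k$, $-b_k$ and zeros, so $\|d\|=O(a_k+b_k)$.

Along $c$, the functions $\psi_{\sigma_k}$ and $D_j^Tx$ $(j\in\mathcal I_0^*)$ are constant, and every $G_j$ or $H_j$ that vanishes at $x^k$ remains zero. Also, $D_j^Tx^k\ne0$ for $j\notin\mathcal I_0^*$. Together with (4.3), these facts give

$$
d\in C_k,\qquad h\perp V,\qquad \ell_k(c(t))\equiv0.
$$

Differentiate the last identity twice at $t=0$. Using (4.2), (4.4) and $p(p-1)<0$, we obtain

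$$
(q^k)^Th=-\nabla\ell_k(x^k)^Th=d^T\nabla^2\ell_k(x^k)d\ge-\big(\tau+\|\nabla^2f(x^k)\|\big)\|d\|^2.
$$

Since $\xi^k$ and $x^k$ converge, the chain rule now gives a constant $K$, independent of $k$, such that

$$
a_k\mu_i^k+b_k\nu_i^k=(\xi^k)^T(\theta\circ c)''(0)
=(q^k)^Th+\sum_{l=1}^n\xi_l^k\,d^T\nabla^2\theta_l(x^k)d\ \ge\ -K(a_k+b_k)^2.
$$

The left-hand side is at most $(a_k+b_k)\max\{\mu_i^k,\nu_i^k\}$, and (4.5) follows. ■

The last step is the usual one, as in [4, 11].

**Theorem 4.3** *In the setting of Theorem 4.2, suppose also that ULSC holds at $x^*$. Then $x^*$ is S-stationary for problem (1.1).*

**Proof.** Under MPCC-LI qualification, (2.1) has at most one solution. The multipliers from Theorem 4.2 therefore satisfy $\mu_i^*\nu_i^*\ne0$ for $i\in\mathcal I_{00}^*$, and M-stationarity forces both to be positive. ■

We close with two comments on the scope of the argument.

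First, the curves (A)–(C) preserve each product $G_iH_i$ separately. Hence Lemma 3.1 and Theorem 4.1 hold, with the same proofs, when $G^TH\le\sigma$ is replaced by $G_iH_i\le\sigma$ for all $i$, or by $G_iH_i=\sigma$ for all $i$.

Second, the same curves show that a local minimizer $x^*$ of (1.1) satisfying MPCC-LI qualification is S-stationary. This is [4, Theorem 2.1(ii)], which is deduced there from [10]. Indeed, for $\sigma=0$ and $x=x^*$, local optimality gives $q^Tc'(0)=(F\circ c)'(0)\ge0$ on the curves (A) and (C), and the proof of Lemma 3.1 applies with $y=q$. Linear independence is needed for our coordinates, so we do not reprove the optimality condition [4, Theorem 2.1(i)] or the result of [5], both of which assume weaker qualifications. Neither is needed for Theorems 4.1–4.3.

## References

[1] A.L. Bishop, M.I. Reich and Z. Manchester, *Complementarity by construction: a Lie-group approach to solving quadratic programs with linear complementarity constraints*, arXiv:2604.11991 (2026).

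[2] G. Bouza and G. Still, *Mathematical programs with complementarity constraints: convergence properties of a smoothing method*, Math. Oper. Res., 32 (2007), 467–483.

[3] X. Chen and S. Xiang, *Sparse solutions of linear complementarity problems*, Math. Program., 159 (2016), 539–556.

[4] L. Guo and X. Chen, *Mathematical programs with complementarity constraints and a non-Lipschitz objective: optimality and approximation*, Math. Program., 185 (2021), 455–485. Statements are cited from the manuscript of September 16, 2019.

[5] T. Hoheisel, C. Kanzow and A. Schwartz, *Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints*, Math. Program., 137 (2013), 257–288.

[6] H.Th. Jongen, J.-J. Rückmann and V. Shikhman, *MPCC: critical point theory*, SIAM J. Optim., 20 (2009), 473–484.

[7] S. Lämmel and V. Shikhman, *On stability of the Scholtes regularization for mathematical programs with complementarity constraints*, arXiv:2501.07383 (2025).

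[8] G.H. Lin and M. Fukushima, *A modified relaxation scheme for mathematical programs with complementarity constraints*, Ann. Oper. Res., 133 (2005), 63–84.

[9] S. Liu and X. Chen, *Lifted stationary points of sparse optimization with complementarity constraints*, arXiv:2212.04756 (2022).

[10] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), 1–22.

[11] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), 918–936.
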